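# Learning from Many Trajectories at the I.I.D. Rate for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much are $m$ independent trajectories of length $T$ worth when nothing is assumed about the dependence within a trajectory? Guarantees at the full sample size $mT$ have so far required structure, such as the square loss, a smooth parametric likelihood, or a small uniform cover. We answer the question for arbitrary model classes.

First, we convert any algorithm that learns conditional distributions from i.i.d. data into an estimator for trajectories. Its squared Hellinger risk is at most a universal constant times $(1+\mathrm{Reg}(mT))/m$, where $\mathrm{Reg}$ is the area under the algorithm's i.i.d. learning curve. No mixing, stability, smoothness or moment condition is needed, and the bound tolerates misspecification.

Second, we determine the multi-trajectory minimax risk of every class on a finite alphabet, and of every bounded Gaussian regression class, up to logarithmic factors. For regression classes with polynomial entropy the bounds match up to constants. Maximum likelihood can need more than $T$ trajectories where $O(\log T)$ suffice.

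Third, under a fourth-moment condition on one-step marginals, the comparison becomes exact. On a small Hellinger ball, $m$ trajectories and $(1\pm o(1))mT$ independent samples attain the same quadratic risks up to a factor $1+o(1)$, at every instance and in any dimension.

## 1 Introduction

Language models, robot policies and models of dynamical systems are trained on many independent sequences whose entries are strongly dependent. Practitioners measure such a dataset by its number of tokens, $mT$. The standard reductions to i.i.d. learning credit it with only $m$ samples, or with $mT$ divided by a mixing time.

A line of work has closed this gap in particular settings: linear regression [2, 3], the square loss over hypercontractive or weakly sub-Gaussian classes [5, 6], and smooth parametric likelihoods [1]. In the last of these, Shekhtman, Zhou, Ziemann, Matni and Tu match the rate of asymptotic normality up to logarithms. They need a nondegenerate Fisher information and moment bounds on two derivatives of the likelihood. Without log-concavity they also need $m\gtrsim T$.

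The question behind these results does not involve smoothness or a particular estimator.

> If a model can be learned at some rate from $mT$ independent samples, can it be learned at that rate from $m$ dependent trajectories?

We give three answers.

**A reduction without assumptions.** Let $\mathrm{Reg}(f,N)$ be the cumulative excess log-loss of an i.i.d. learner over $N$ samples when the true conditional law is $f$. We construct an estimator $\hat f$ such that, for every trajectory law $P_\star$,
$$
\mathbb E\, d_H^2(P_\star,P_{\hat f})\lesssim \inf_f\Big\{d_H^2(P_\star,P_f)+\frac{1+\mathrm{Reg}(f,mT)}{m}\Big\}.
$$
Divided by $T$, the last term is the i.i.d. learning curve averaged over sample sizes up to $mT$ (Theorem 3.3 and Corollary 3.4).

**A characterization.** Let $\mathfrak R_{\rm iid}(n)$ be the i.i.d. minimax rate of a class, with a finite alphabet or bounded Gaussian means. Up to logarithms, its multi-trajectory minimax risk is
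$$
\min\Big\{1,\ \frac1m\max_{n\le mT}n\,\mathfrak R_{\rm iid}(n)\Big\}
$$
(Theorem 3.7). Sequential complexity plays no role. Maximum likelihood does not attain this rate (Proposition 3.8).

**The exact constant.** Under hypercontractivity of the one-step marginals, every local estimator based on $mT$ independent samples has a counterpart based on $(1+o(1))m$ trajectories. The counterpart has essentially the same risk at every instance, and the converse also holds (Theorem 3.10). This gives instance-optimality with constant $1+o(1)$ for constrained, singular and nonparametric models (Corollary 3.11). The burn-in has no factor of $T$ beyond the complexity of the class.

These results are statistical: the estimators are not computationally efficient in general.

**Paper organization.** Section 2 reviews related work. Section 3 states and proves the general results. Section 4 applies them to three case studies, and Section 5 concludes. The appendices contain deferred proofs.

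## 2 Related Work

Blocking [4] transfers i.i.d. bounds to mixing processes at the price of the mixing time. For the square loss, [5, 6] move this price into a burn-in, under norm-equivalence conditions. For linear regression from many trajectories, [2, 3] obtain the i.i.d. rate once $m$ exceeds the dimension. Our starting point is [1], which bounds the Hellinger distance between path laws and then localizes it.

Horizon-free Hellinger bounds for imitation learning and language modeling are known for finite classes and classes with small uniform covers [7]. Rohatgi et al. [8] use $\rho$-estimators to handle misspecification in that setting. Hanneke, Mehalel and Moran [9] study deterministic next-token predictors. Doron-Arad, Mehalel and Mossel [10] compare one-step, chain-of-thought and end-to-end learning for stochastic ones. Voitovych et al. [11] learn VC classes with noiseless labels under arbitrary dependence, by building a cover from independent simulated trajectories. We use a similar separation between the data that build a cover and the data that select from it.

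The reduction draws on several established tools:

- empirical covers with sample splitting [12, 13];
- the robust tests of Baraud and Birgé [14];
- the Hellinger process [15, 16];
- the link between redundancy and entropy [17].

Exact constants are classically transferred by Le Cam equivalence [18, 19], which needs smoothness and can fail without it [20]. Our exact result instead combines the I-MMSE identity [21] with a Lindeberg exchange of mutual informations. This method comes from work on channel universality [22, 23]. Zou and Reeves [24] recently gave Gaussian comparisons for posteriors under local expansions of the likelihood. Our hypothesis involves only two divergences between pairs of laws, and we show that it is also necessary.

## 3 Problem Setup and General Framework

**Notation.** We write $d_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$. Recall that $d_H^2\le \mathrm{KL}$ and $4d_H^2\le J$. The letters $c,C$ and the symbol $\lesssim$ involve only universal constants unless stated otherwise. Let $\|X\|_P$ be the $L^2(P)$ norm. The Cauchy–Schwarz and triangle inequalities give
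$$
|\mathbb E_PX-\mathbb E_QX|\le d_H(P,Q)\,(\|X\|_P+\|X\|_Q),\qquad
\|X\|_P\le\|X\|_Q+d_H(P,Q)\ \text{ if }|X|\le1. \tag{3.1}
$$
All sample spaces are standard Borel. As is customary, we do not discuss the measurability of suprema and selections, which is automatic for countable classes.

### 3.1 The Multi-Trajectory Setting

A *kernel* $f$ assigns to each context $x\in\mathsf X$ a density $f(\cdot\mid x)$ on $\mathsf Y$ with respect to a fixed probability measure $\lambda$. A trajectory $z=(x_1,y_1,\dots,x_T,y_T)$ is generated by alternating two steps. An *environment* draws $x_t$ from an arbitrary law given the past, and then $y_t\sim f(\cdot\mid x_t)$. We write $P_f$ for the law of $z$.

The choice $x_t=y_{1:t-1}$ gives the setting of [1]. Other environments give feedback systems, regression with dependent covariates, and imitation learning. One context $\varnothing$, at which all kernels agree, marks idle steps, so trajectories may be shorter than $T$.

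Let $\nu$ be the law of $z$ when the labels are drawn from $\lambda$. Then $P_f$ has $\nu$-density $p_f(z)=\prod_tf(y_t\mid x_t)$, which can be evaluated without knowing the environment. The data are independent trajectories $Z_1,\dots,Z_m\sim P_\star$, where $m\ge2$.

For a list $S$ of contexts, put
$$
h^2(f,g;x)=d_H^2\big(f(\cdot\mid x),g(\cdot\mid x)\big),\qquad L_S(f,g)=\sum_{x\in S}h^2(f,g;x).
$$
We write $L_z$ when $S$ lists the contexts of $z$. The *occupancy measure* $\mu_f$ is the average of the laws of $x_1,\dots,x_T$ under $P_f$.

The next proposition relates path and per-step errors. It is a form of known Hellinger process bounds [15, 16], and is proved in Appendix A.

**Proposition 3.1.** *For every environment and all kernels $f,g$,*
$$
\tfrac13\,\mathbb E_{P_f}\min\{1,L_z(f,g)\}\le d_H^2(P_f,P_g)\le16\,\mathbb E_{P_f}\min\{1,L_z(f,g)\}.
$$

### 3.2 A Reduction to I.I.D. Learning

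**Definition 3.2 (Design complexity).** For a class $\mathcal F$ of kernels, $D(\mathcal F,S)$ is the least integer $D\ge1$ such that $\mathcal F$ can be partitioned into at most $e^D$ cells, with $L_S(f,g)\le D$ inside each cell. Let $\bar D(N)=\sup_{|S|=N}D(\mathcal F,S)$.

This is the usual balance between entropy and radius for a fixed design. It is nondecreasing in $S$, and it ignores the order of the contexts.

**Theorem 3.3.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be classes of kernels. There is an estimator $\hat f$, which does not use the environment, with the following property. For every environment, every law $P_\star$, every $j$ and every $f\in\mathcal F_j$,*
$$
\mathbb E\,d_H^2(P_\star,P_{\hat f})\lesssim d_H^2(P_\star,P_f)+\frac{\mathbb E\,D(\mathcal F_j,S)+\log j}{m}, \tag{3.2}
$$
*where $S$ lists the $mT$ observed contexts. If $D(\mathcal F_j,S)\le D_0$ almost surely, then $d_H^2(P_\star,P_{\hat f})$ obeys the same bound with probability $1-\delta$, with $D_0+\log(1/\delta)$ in place of $\mathbb E\,D(\mathcal F_j,S)$.*

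An *i.i.d. learner* receives $n$ independent pairs $x\sim\mu$, $y\sim f(\cdot\mid x)$ and returns a kernel $\hat f_n$. It may also be told $\mu$. The area under its learning curve at $f$ is
$$
\mathrm{Reg}(f,N)=\sup_\mu\sum_{n=0}^{N-1}\mathbb E\int\mathrm{KL}\big(f(\cdot\mid x)\,\|\,\hat f_n(\cdot\mid x)\big)\,\mu(dx).
$$

**Corollary 3.4 (Black-box reduction).** *For every i.i.d. learner there is an estimator $\hat f$ such that, for every environment and every $P_\star$,*
$$
\mathbb E\,d_H^2(P_\star,P_{\hat f})\lesssim\inf_f\Big\{d_H^2(P_\star,P_f)+\frac{1+\mathrm{Reg}(f,mT)}{m}\Big\}.
$$

When $m$ is too small to learn the path law, one can still predict most steps accurately.

**Corollary 3.5 (Few trajectories).** *Fix a class $\mathcal F$ and an integer $1\le\tau\le T$. There is an estimator $\hat f$ such that, if $P_\star=P_f$ with $f\in\mathcal F$ and $x\sim\mu_f$ is independent of the data, then for all $s>0$,*
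$$
\mathbb P\big\{h^2(f,\hat f;x)>s\big\}\lesssim\frac{\bar D(m\tau)}{m}\max\Big\{1,\frac1{\tau s}\Big\}.
$$

**Remark 3.6.** When $P_\star=P_f$, Proposition 3.1 turns Corollary 3.4 into the following bound on a fresh trajectory:
$$
\mathbb E\min\Big\{\frac1T,\ \frac1T\sum_{t=1}^Th^2(f,\hat f;x_t)\Big\}\lesssim\frac{1+\mathrm{Reg}(f,mT)}{mT}.
$$
A learning curve $n^{-\beta}$ with $\beta<1$ becomes $(mT)^{-\beta}$, and a curve $p/n$ becomes $p\log(mT)/(mT)$. The bound holds at each $f$ separately, so any adaptivity of the i.i.d. learner to $f$ is inherited.

The obstacle in the proof is that a cover built on the observed contexts depends on the observed labels. Two kernels that are close on those contexts can then have very different likelihoods. We therefore apply uniform convergence only to distances between kernels, and use likelihoods only on separate trajectories.

*Proof of Theorem 3.3.* Let $k=\lfloor m/2\rfloor$ and form two batches of $k$ trajectories.

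**The estimator.** Let $S_1$ list the contexts of the first batch, and let $\hat D_j=D(\mathcal F_j,S_1)$. For each $j$, choose one representative from each cell of the corresponding partition, and give it the weight $\Delta=\hat D_j+2\log(2j)$. The list $\mathcal G$ of all representatives satisfies $\sum_{g\in\mathcal G}e^{-\Delta(g)}\le1$.

Following [14], define
$$
\psi_{g,g'}=\frac{\sqrt{p_{g'}}-\sqrt{p_g}}{\sqrt{p_{g'}}+\sqrt{p_g}},
$$
with $0/0=0$, and let $\Psi(g,g')$ be its sum over the second batch. Let $\hat f\in\mathcal G$ minimize, to within $1$, the nonnegative criterion
$$
\Upsilon(g)=32\Delta(g)+\sup_{g'\in\mathcal G}\{\Psi(g,g')-32\Delta(g')\}.
$$
Write $H_g=d_H(P_\star,P_g)$. Fix $f\in\mathcal F_j$, and let $g_0$ be the representative of its cell.

**Step 1: The representative is accurate on new trajectories.** For $g\in\mathcal F_j$, put $u_g(z)=\min\{1,L_z(f,g)\}^{1/2}$. Since $L_z^{1/2}$ is a pseudometric, $(u_g(z)-u_{g'}(z))^2\le L_z(g,g')$.

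Let $\tilde Z_1,\dots,\tilde Z_k$ be an independent copy of the first batch, and set
$$
A_g=\sum_{i\le k}u_g^2(Z_i),\qquad B_g=\sum_{i\le k}u_g^2(\tilde Z_i).
$$
Let $\tilde D\ge\hat D_j$ be the design complexity of $\mathcal F_j$ on the pooled contexts, and let $\tilde{\mathcal G}$ contain one representative of each pooled cell. Both are unchanged when $Z_i$ and $\tilde Z_i$ are swapped. For $a,b\in[0,1]$,
$$
\tfrac12\big(e^{(b-3a)/4}+e^{(a-3b)/4}\big)=e^{-(a+b)/4}\cosh\tfrac{b-a}2\le e^{-(a+b)/4+(b-a)^2/8}\le1.
$$
Averaging over independent random swaps and summing over $\tilde{\mathcal G}$ shows that
$$
W=\Big[\max_{g\in\tilde{\mathcal G}}\tfrac14(B_g-3A_g)-\tilde D\Big]_+
$$
satisfies $\mathbb Ee^W\le2$.

Let $g'\in\tilde{\mathcal G}$ represent $g_0$. Since $A_{g_0}\le\hat D_j\le\tilde D$, we have $A_{g'}\le2A_{g_0}+2\tilde D\le4\tilde D$. Hence
$$
B_{g_0}\le2B_{g'}+2\tilde D\le6A_{g'}+10\tilde D+8W\le34\tilde D+8W.
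$$
The kernel $g_0$ depends only on the first batch. Let $D_1$ and $W_1$ be the conditional expectations of $\tilde D$ and $W$ given that batch. Then
$$
k\|u_{g_0}\|_{P_\star}^2\le34D_1+8W_1,\qquad \mathbb Ee^{W_1}\le2,\qquad \mathbb ED_1\le\mathbb ED(\mathcal F_j,S).
$$
By Proposition 3.1 and (3.1), $d_H(P_f,P_{g_0})\le4\|u_{g_0}\|_{P_f}\le4\|u_{g_0}\|_{P_\star}+4H_f$. Therefore
$$
kH_{g_0}^2\lesssim kH_f^2+D_1+W_1. \tag{3.3}
$$

**Step 2: Selection.** Condition on the first batch. Lemma A.1 gives
$$
\log\mathbb Ee^{\psi_{g_0,g}/32}\le\tfrac1{32}\big(2H_{g_0}^2-\tfrac1{16}H_g^2\big).
$$
Multiply these moment bounds over the second batch, and sum over $g$ with weights $e^{-\Delta(g)}$. This yields a variable $W_2\ge0$ with $\mathbb Ee^{W_2}\le2$ such that, for all $g\in\mathcal G$,
$$
\Psi(g_0,g)-32\Delta(g)\le2kH_{g_0}^2-\tfrac k{16}H_g^2+32W_2.
$$
Put $U=2kH_{g_0}^2+32\Delta(g_0)+32W_2$. The display gives $\Upsilon(g_0)\le U$. Since $\Psi$ is antisymmetric, it also gives
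$$
\Upsilon(\hat f)\ge32\Delta(\hat f)-\Psi(g_0,\hat f)-32\Delta(g_0)\ge\tfrac k{16}H_{\hat f}^2-U.
$$
Thus $kH_{\hat f}^2\le16(2U+1)$. Combining this with (3.3) and $1\le\hat D_j\le D_1$,
$$
kH_{\hat f}^2\lesssim kH_f^2+D_1+\log j+W_1+W_2.
$$
Taking expectations proves (3.2). Markov's inequality for $e^{W_1}$ and $e^{W_2}$ proves the tail bound. ∎

*Proof of Corollary 3.4.* Let $N=mT$ and $\mathcal F_j=\{f:\mathrm{Reg}(f,N)\le j\}$. By Theorem 3.3, it suffices to show that $D(\mathcal F_j,S)\lesssim j$ whenever $|S|=N$. Let $\mu$ be the empirical distribution of $S$.

Suppose $f_1,\dots,f_M\in\mathcal F_j$ have pairwise $L_S>2\log(2M)$. Draw an index uniformly, and then $N$ i.i.d. pairs from the corresponding kernel. The Hellinger affinity between two of these sample laws is $(1-L_S/(2N))^N<1/(2M)$. Maximum likelihood therefore recovers the index with probability at least $1/2$. By Fano's inequality, the mutual information is at least $\frac12\log M-\log2$.

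The mutual information is also at most the average KL divergence to any fixed law. Take the law that draws each label from the learner's current prediction. By the chain rule, this divergence is at most $j$. Hence $M\le4e^{2j}$.

Taking $M=\lfloor4e^{2j}\rfloor+1$ shows that a maximal set with pairwise $L_S>4j+5$ has at most $4e^{2j}$ elements. Assigning each kernel to its nearest element gives $D(\mathcal F_j,S)\le16j+20$. ∎

*Proof of Corollary 3.5.* Pad with idle steps so that $\tau$ divides the length. This changes the probability in question by a factor of at most two. From each trajectory, keep one uniformly chosen block of length $\tau$.

Within the kept block, $y_t$ still has law $f(\cdot\mid x_t)$ given $x_t$ and the past. The block is therefore a trajectory for the kernel $f$ in some other environment. Theorem 3.3 and Proposition 3.1 give $\mathbb E\min\{1,L\}\lesssim\bar D(m\tau)/m$, where $L$ is the total error on a fresh block. The fraction of its steps with error above $s$ is at most $\min\{1,L/(\tau s)\}$. ∎

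### 3.3 The Minimax Risk of an Arbitrary Class

Fix a class $\mathcal F$. Its multi-trajectory minimax risk is
$$
\mathfrak R(m,T)=\inf_{\hat f}\ \sup_{\text{environments},\ f\in\mathcal F}\mathbb E\,d_H^2(P_f,P_{\hat f}),
$$
where $\hat f$ may be any kernel-valued estimator.

Let $\mathfrak R_{\rm iid}(n)$ be the infimum of those $\epsilon$ for which some learner, given $n$ i.i.d. pairs, achieves $\int h^2(f,\hat f_n;x)\,d\mu\le\epsilon$ with probability $3/4$ for all $\mu$ and all $f\in\mathcal F$. Put
$$
\mathsf E(N)=\max_{n\le N}n\,\mathfrak R_{\rm iid}(n).
$$

Let $\Lambda\ge1$ be such that each $f_0\in\mathcal F$ has a companion kernel $\tilde f_0$ satisfying
$$
\mathrm{KL}\big(f(\cdot\mid x)\,\|\,\tilde f_0(\cdot\mid x)\big)\le\Lambda\big(h^2(f,f_0;x)+1/(mT)\big)\qquad\text{for all }f\in\mathcal F,\ x\in\mathsf X.
$$
For unit-variance Gaussian labels with means in $[0,1]$, take $\tilde f_0=f_0$ and $\Lambda=3$. For an alphabet of size $K$, mix $f_0$ with the uniform law at weight $1/(mT)$. The inequality $\mathrm{KL}(P\|Q)\le(2+\log\sup p/q)\,d_H^2(P,Q)$ of [25] then gives $\Lambda\lesssim\log(KmT)$.

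**Theorem 3.7.** *For every class $\mathcal F$,*
$$
\frac1{64}\min\Big\{1,\frac{\mathsf E(mT)}m\Big\}\le\mathfrak R(m,T)\lesssim\frac\Lambda m\sum_{i\ge0:\ 2^i\le mT}\big(1+\mathsf E(2^i)\big).
$$

The sum is always $O\big((1+\mathsf E(mT))\log(mT)\big)$. When $\mathsf E$ grows like a power, the sum is of order $\mathsf E(mT)$.

*Proof.* **Upper bound.** Fix $S$ with $|S|=N=mT$, and use the squared distance $L_S/N$. Put $e_i=1+\mathsf E(2^i)$ and $s_i=4e_i/2^i$. One ball of squared radius $s_0\ge4$ covers $\mathcal F$.

Consider $M$ kernels in a ball of squared radius $s_{i-1}$ about some $f_0\in\mathcal F$, with pairwise squared distances above $s_i$. From $2^i$ pairs with contexts uniform on $S$, an i.i.d. learner identifies the true one with probability $3/4$. Fano's inequality, with reference kernel $\tilde f_0$, gives
$$
\tfrac34\log M-\log2\le2^i\Lambda(s_{i-1}+1/N)\le9\Lambda e_i.
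$$
So each ball at level $i-1$ is covered by $\exp(C\Lambda e_i)$ balls at level $i$. At the last level, $2^i>N/2$, and two kernels in the same ball satisfy $L_S\le32e_i$. Hence $\bar D(N)\lesssim\Lambda\sum_ie_i$, and Theorem 3.3 applies.

**Lower bound.** Suppose an estimator has worst-case risk at most $\epsilon\le1/16$. We build an i.i.d. learner for each $n\le mT$. Write $\ell=\int h^2(f,\hat f;x)\,d\mu$.

If $n\ge m$, arrange the pairs into $m$ trajectories with $\tau=\lfloor n/m\rfloor$ non-idle steps. In this environment,
$$
d_H^2(P_f,P_{\hat f})=2-2(1-\ell/2)^\tau\ge\tfrac12\min\{1,\tau\ell\}.
$$
By Markov's inequality, $\ell\le8\epsilon/\tau\le16\epsilon m/n$ with probability $3/4$.

If $n<m$, let each trajectory have one non-idle step with probability $q=n/(8m)$, and none otherwise. Then $d_H^2(P_f,P_{\hat f})=q\ell$. The $n$ pairs suffice to simulate the data with probability $7/8$. Hence $\ell\le8\epsilon/q=64\epsilon m/n$ with probability $3/4$.

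Together, these cases give $\mathsf E(mT)\le64\epsilon m$. ∎

The estimator in Theorem 3.3 cannot be replaced by maximum likelihood.

**Proposition 3.8.** *For each $T$ there is a class of binary autoregressive models with $\mathfrak R(m,T)\lesssim\log(mT)/m$ and the following property. Under one of its members, for all $m\le T$, the maximum likelihood estimator has squared Hellinger error at least $1/16$ almost surely. The same holds for maximum likelihood over a Hellinger cover at any resolution below $1/4$, as used in [1].*

*Proof.* Let $P_0$ be uniform on $\{0,1\}^T$, and let $P_u=\frac12P_0+\frac12\delta_u$ for $u\in\{0,1\}^T$. Take the class of their conditional laws, with $x_t=y_{1:t-1}$.

The kernel of $P_u$ is uniform except at prefixes of $u$. Its restriction to a list $S$ is determined by the longest prefix of $u$ in $S$ and the bit that follows it. There are thus at most $2|S|+1$ restrictions, and $\bar D(N)\le\lceil\log(2N+1)\rceil$.

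Under $P_0$, take $u$ to be the first observed trajectory. The likelihood ratio of $P_u$ to $P_0$ exceeds $2^{T-1}2^{-(m-1)}\ge1$, so $P_0$ is never selected. Any two laws in the class are at total variation distance, and hence Hellinger distance, at least $1/4$. In particular, a cover at a finer resolution is the whole class. ∎

A variant shows that KL divergence cannot replace Hellinger distance in (3.2). Give the atom weight $w=1/(2m)$ and draw $u$ uniformly. With probability at least $1/2$, no trajectory comes from the atom. On that event, every estimate has average KL error at least $I(u;Z)\ge wT\log2-w\log(e/w)$. This is of order $T/m$ once $T\ge C\log m$.

### 3.4 The Exact Constant

We now take the environment as known, as in [1], and compare risks to first order. For kernels $f,g$, let
$$
v_k(x)=\int\Big|\log\frac{f(y\mid x)}{g(y\mid x)}\Big|^k\,\frac{f(y\mid x)+g(y\mid x)}2\,\lambda(dy).
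$$

**Definition 3.9 (Hypercontractivity).** Let $\kappa\ge1$ and $\rho\ge0$. A set $\mathcal B$ of kernels is *$(\kappa,\rho)$-hypercontractive* if, for all $a,f,g\in\mathcal B$,
$$
\sum_{t=1}^T\big(\mathbb E_{P_a}v_4(x_t)\big)^{1/2}\le\kappa\big(4\,\mathbb E_{P_a}L_z(f,g)+\rho^2\big).
$$

This is an $L^4$–$L^2$ condition in the spirit of [5] and of the score bound in [1]. It involves only the marginal law of each $x_t$, so it does not restrict dependence across time. The slack $\rho$ is useful for infinite-dimensional classes.

**Theorem 3.10.** *Let $\mathcal B$ be $(\kappa,\rho)$-hypercontractive, and let $f_0\in\mathcal B$. Suppose that $d_H(P_f,P_{f_0})\le r$ on $\mathcal B$, that $\rho\le r$, and that $\eta:=C(\kappa r)^{1/4}\le1/8$. For an estimator $\hat s$ of $\sqrt f$, define the per-step risk*
$$
R(\hat s,f)=\mathbb E_f\int(\hat s-\sqrt f)^2\,d\lambda\,d\mu_{f_0}.
$$
*Compare $m$ trajectories from $P_f$ with $n$ i.i.d. pairs $x\sim\mu_{f_0}$, $y\sim f(\cdot\mid x)$.*

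**(a).** *If $n\le(1-\eta)mT$, then for every estimator $\tilde s$ based on the pairs, there is an estimator $\hat s$ based on the trajectories with*
$$
R(\hat s,f)\le(1+\eta)R(\tilde s,f)+\eta\rho^2/T\qquad\text{for all }f\in\mathcal B.
$$

**(b).** *If $n\ge(1+\eta)mT$, the same holds with the two data sources exchanged.*

Neither the dimension of $\mathcal B$ nor $m$ or $T$ enters $\eta$. Theorem 3.3 supplies the localization needed for a global statement.

For $f\in\mathcal F$, let $\mathcal B(f)=\{g\in\mathcal F:d_H(P_g,P_f)\le r\}$. Let $\mathfrak M_f(n)$ be the minimax value of $R$ over $\mathcal B(f)$ from $n$ i.i.d. pairs, with $f_0=f$. This local minimax risk replaces the benchmark of asymptotic normality, and it remains meaningful when there is no Fisher information.

**Corollary 3.11 (Instance-optimality).** *Suppose every $\mathcal B(f)$ is $(\kappa,\rho)$-hypercontractive, with $r,\rho,\eta$ as in Theorem 3.10. If $m\ge C\bar D(mT)/(\eta r^2)$, there is a single estimator $\hat q$ of the root path density such that, for every $f\in\mathcal F$,*
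$$
\mathbb E_f\|\hat q-\sqrt{p_f}\|_\nu^2\le(1+2\eta)\,T\,\mathfrak M_f\big(\lfloor(1-3\eta)mT\rfloor\big)+C\eta\rho^2+Ce^{-c\eta r^2m}.
$$
*Conversely, every estimator has worst-case risk over $\mathcal B(f)$ at least*
$$
(1-2\eta)\,T\,\mathfrak M_f\big(\lceil(1+\eta)mT\rceil\big)-C\eta\rho^2.
$$

For fixed $\eta$, the requirement reads $m\gtrsim\kappa^2\bar D(mT)$. Some burn-in of this kind is unavoidable. In linear regression with $x_1=\dots=x_T\sim\mathsf N(0,I_p)$ and unit noise, the minimax risk is $p/(T(m-p-1))$. With i.i.d. covariates it is $p/(mT-p-1)$. For $T\ge2$, the ratio tends to one only if $m/p\to\infty$.

#### 3.4.1 Equivalence to a Gaussian Experiment

We compare both data sources with the same Gaussian experiment. In this subsection, $(P_\theta)_{\theta\in\Theta}$ is any family of laws and $\phi$ maps $\Theta$ into a separable Hilbert space. Let $d(\theta,\theta')=\|\phi(\theta)-\phi(\theta')\|$. The Gaussian experiment at time $t$ observes $Y_t=t\phi(\theta)+W_t$, where $W$ is a standard cylindrical Brownian motion.

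**Definition 3.12 (Localized family).** The family is *$(\varepsilon,\rho)$-localized by $\phi$* if every pair satisfies $d^2\le\varepsilon$ and
$$
d^2-\varepsilon(d^2+\rho^2)\le4d_H^2(P_\theta,P_{\theta'})\le J(P_\theta,P_{\theta'})\le d^2+\varepsilon(d^2+\rho^2).
$$

Say that an estimator $\hat\phi$ *matches* $\tilde\phi$ if, for all $\theta$,
$$
\mathbb E_\theta\|\hat\phi-\phi(\theta)\|^2\le(1+\eta)\,\mathbb E_\theta\|\tilde\phi-\phi(\theta)\|^2+\eta\rho^2.
$$

**Theorem 3.13.** *Suppose the family is $(\varepsilon,\rho)$-localized by $\phi$, and $\eta=C\varepsilon^{1/4}\le1/2$. Then for every $n\ge1$:*

**(a).** *Every estimator based on $Y_{(1-\eta)n}$ is matched by one based on $n$ samples from $P_\theta$.*

**(b).** *Every estimator based on $n$ samples is matched by one based on $Y_{(1+\eta)n}$.*

*Conversely, suppose (a) and (b) hold for all $n$, with $\rho=0$ and some $\eta\le1/2$. If $\phi$ is injective and $d^2\le\eta$, then the family is $(2\eta,0)$-localized by $\phi$.*

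*Proof.* For a finitely supported prior $\pi$, let $v=\mathbb E\,d^2(\theta,\theta')$, where $\theta,\theta'\sim\pi$ are independent. Let $V(n)$ and $V_G(t)$ be the expected values of this quantity under the posterior given $n$ samples and given $Y_t$. They equal twice the Bayes risks, so both are nonincreasing. Put
$$
F(n)=4I(\theta;Z_{1:n}),\qquad F_G(t)=4I(\theta;Y_t),\qquad\delta=4\sqrt\varepsilon.
$$
By the choice of $C$, we may assume $\sqrt\delta\le1/12$.

**Step 1: One sample.** Let $j=\mathbb EJ(P_\theta,P_{\theta'})$ and $h=4\,\mathbb E\,d_H^2(P_\theta,P_{\theta'})$. Let $P$ be the joint law of $(\theta,Z_1)$, let $Q$ be the product of its marginals, and let $\bar p=\mathbb Ep_\theta$. Direct calculation gives $J(P,Q)=j/2$. Since the mean minimizes expected squared distance,
$$
4d_H^2(P,Q)=4\,\mathbb E\|\sqrt{p_\theta}-\sqrt{\bar p}\|^2\ge h/2.
$$
We have $F(1)-j=2(\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P))$, so Lemma B.1 yields $(F(1)-j)^2\le\frac43j(j-h)$. Both $j$ and $h$ are within $\varepsilon(v+\rho^2)$ of $v$. Hence, for every such prior,
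$$
|F(1)-v|\le\delta(v+\rho^2). \tag{3.4}
$$

**Step 2: The Gaussian channel.** The I-MMSE identity [21] states that $F_G(t)=\int_0^tV_G(s)\,ds$. If $q_\theta$ is the density of $Y_u$ and $\bar q=\mathbb Eq_\theta$, then Cauchy–Schwarz gives
$$
V_G(u)=\mathbb E\Big[d^2\!\int\frac{q_\theta q_{\theta'}}{\bar q}\Big]\ge\mathbb E\Big[d^2\Big(\int\sqrt{q_\theta q_{\theta'}}\Big)^2\Big]=\mathbb E\big[d^2e^{-ud^2/4}\big].
$$
Applied to the posterior at time $t$, this gives
$$
V_G(t+u)\ge e^{-\varepsilon u/4}V_G(t). \tag{3.5}
$$
In particular, $F_G(1-\delta)\le(1-\delta)v$ and $F_G(1+2\delta)\ge(1+\delta)v$. By (3.4),
$$
F_G(1-\delta)-\delta\rho^2\le F(1)\le F_G(1+2\delta)+\delta\rho^2. \tag{3.6}
$$

**Step 3: Exchanging samples.** By the chain rule and sufficiency of $Y_{t+u}$,
$$
I(\theta;Z_{1:k},Y_t)-I(\theta;Z_{1:k-1},Y_{t+u})=I(\theta;Z_k\mid Z_{1:k-1},Y_t)-I(\theta;Y_{t+u}-Y_t\mid Z_{1:k-1},Y_t).
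$$
Apply (3.6) to the posterior given $(Z_{1:k-1},Y_t)$, with $u=1-\delta$ or $u=1+2\delta$. Exchanging the samples one at a time gives
$$
F_G((1-\delta)n)-n\delta\rho^2\le F(n)\le F_G((1+2\delta)n)+n\delta\rho^2. \tag{3.7}
$$

**Step 4: From information to Bayes risk.** Applied to posteriors, (3.4) gives
$$
|F(k+1)-F(k)-V(k)|\le\delta(V(k)+\rho^2).
$$
Take integers $0\le a<b$ with $\ell=b-a\ge\sqrt\delta\,b/2$. Sum over $a\le k<b$, and use (3.7) and monotonicity:
$$
\begin{aligned}
\ell\big[(1-\delta)V(b-1)-\delta\rho^2\big]&\le F(b)-F(a)\le(\ell+3\delta b)\,V_G((1-\delta)a)+2b\delta\rho^2,\\
\ell\big[(1+\delta)V(a)+\delta\rho^2\big]&\ge F(b)-F(a)\ge(\ell-3\delta b)\,V_G(b)-2b\delta\rho^2.
\end{aligned}
$$
In the first line, take $a=\lceil(1-\sqrt\delta)n\rceil$ and $b=n+1$. In the second, take $a=n$ and $b=n+\lceil\sqrt\delta\,n\rceil$, and remove the rounding with (3.5). Since $\delta b/\ell\le2\sqrt\delta$, we obtain
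$$
V(n)\le(1+\eta)V_G((1-\eta)n)+\eta\rho^2,\qquad V_G((1+\eta)n)\le(1+\eta)V(n)+\eta\rho^2. \tag{3.8}
$$

**Step 5: From Bayes risk to every instance.** In either experiment the laws are mutually absolutely continuous. Fix one of them. The estimators with values in the closed convex hull of $\phi(\Theta)$ form a weakly compact convex subset of the corresponding $L^2$ space. On this set, each risk is convex and norm-continuous, hence weakly lower semicontinuous.

Let $\beta(\theta)$ be the bound to be matched. We may assume it is finite, after projecting the given estimator onto the convex hull. By (3.8), for each finitely supported $\pi$ the posterior mean satisfies
$$
\sum_\theta\pi(\theta)\big(\mathbb E_\theta\|\hat\phi-\phi(\theta)\|^2-\beta(\theta)\big)\le0.
$$
The left side is convex and lower semicontinuous in $\hat\phi$ on a compact set, and linear in $\pi$. The minimax theorem [26] gives one $\hat\phi$ that works for all $\pi$. Point masses then give (a) and (b).

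**The converse.** Statements (a) and (b) imply the corresponding comparisons of Bayes risks. Consider a two-point prior with odds $w$, and let $p,q$ be the two densities of the data. The Bayes risk is $\frac{d^2w}{1+w}\int\frac{pq}{p+wq}$. For $0<s<1$,
$$
\int_0^\infty\frac{pq}{p+wq}\,w^{-s}\,dw=c_s\,p^{1-s}q^s,\qquad c_s=\int_0^\infty\frac{u^{-s}}{1+u}\,du.
$$
Integrate the comparisons over $w$, take $n$-th roots, and let $n\to\infty$. This shows that $-\log\int p_\theta^{1-s}p_{\theta'}^s$ lies between $(1\mp\eta)\,s(1-s)d^2/2$.

Letting $s\to0$ and $s\to1$ gives $J\le(1+\eta)d^2$. Taking $s=1/2$ gives $4d_H^2\ge(1-\eta)d^2-d^4/16\ge(1-2\eta)d^2$. ∎

#### 3.4.2 Proofs of Theorem 3.10 and Corollary 3.11

The following proposition is proved in Appendix B.

**Proposition 3.14.** *In the setting of Theorem 3.10, put $\phi(f)=2\sqrt{Tf}\in L^2(\mu_{f_0}\otimes\lambda)$ and $\varepsilon=C\kappa r$. The path laws are $(\varepsilon,\rho)$-localized by $\phi$. The laws of a single i.i.d. pair are $(\varepsilon,\rho/\sqrt T)$-localized by $\phi/\sqrt T$.*

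*Proof of Theorem 3.10.* The Gaussian experiment for $\phi/\sqrt T$ at time $t$ is the Gaussian experiment for $\phi$ at time $t/T$. Apply Theorem 3.13(b) to one data source and Theorem 3.13(a) to the other. Divide the risks by $4T$ and enlarge $C$. ∎

*Proof of Corollary 3.11.* By the argument of Step 5, each minimax risk over $\mathcal B(f)$ is attained and equals the supremum of Bayes risks. A quadratic Bayes risk depends on the loss only through pairwise distances. By Proposition 3.14, the trajectory minimax risks for the loss $\|\hat q-\sqrt{p_g}\|_\nu^2$ and for $TR$ therefore agree up to a factor $1\pm\varepsilon$ and an additive $\varepsilon\rho^2$. Theorem 3.10(b) now gives the lower bound.

For the upper bound, apply Theorem 3.3 to $\lceil\eta m\rceil\le2\eta m$ trajectories. With probability $1-e^{-c\eta r^2m}$, the resulting pilot estimate is within Hellinger distance $r/2$ of $P_f$.

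On the remaining trajectories, run a minimax estimator for the ball of radius $r/2$ about the pilot. When the pilot succeeds, this ball contains $f$ and lies inside $\mathcal B(f)$, so Theorem 3.10(a) bounds the risk. Otherwise the loss is at most $4$. ∎

## 4 Case Studies

### 4.1 Nonparametric Regression under Arbitrary Feedback

Let $y_t=f(x_t)+w_t$, where $w_t\sim\mathsf N(0,1)$ and $f:\mathsf X\to[0,1]$. The covariate $x_t$ may depend on the whole past.

**Theorem 4.1.** *Let $\alpha>0$. Suppose the $L^2(\mu)$ metric entropy of $\mathcal F$ at scale $\gamma$ is $O(\gamma^{-\alpha})$ uniformly in $\mu$, and is of this order for some $\mu$. Then, with constants depending on these entropy bounds,*
$$
\mathfrak R(m,T)\asymp\min\big\{1,\ T(mT)^{-2/(2+\alpha)}\big\}.
$$
*Moreover, for all $m$ and $T$ there is an estimator that, with probability $0.99$ over the data and $x\sim\mu_f$, satisfies*
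$$
(\hat f(x)-f(x))^2\lesssim(mT)^{-2/(2+\alpha)}+m^{-2/\alpha}. \tag{4.1}
$$

*Proof.* Here $h^2(f,g;x)\asymp(f(x)-g(x))^2$. Covering at scale $N^{-1/(2+\alpha)}$ gives $\bar D(N)\lesssim N^{\alpha/(2+\alpha)}$. The Fano bound of [17] gives $\mathfrak R_{\rm iid}(n)\gtrsim n^{-2/(2+\alpha)}$. Theorems 3.3 and 3.7 yield the first claim.

For (4.1), apply Corollary 3.5 with $\tau=\min\{T,\lfloor cm^{2/\alpha}\rfloor\}$ and $s=C\bar D(m\tau)/(m\tau)$. If $\tau=0$, then $m$ is bounded and the claim is trivial. ∎

**Comparison to existing results.** Monotone functions on $[0,1]$ have $\alpha=1$ [27, Theorem 2.7.5]. Their sup-norm covering numbers are infinite at small scales, and the class is not weakly sub-Gaussian. The bounds of [5, 6, 7] therefore do not apply. Using one sample per trajectory gives the rate $m^{-2/3}$, whereas (4.1) gives $(mT)^{-2/3}+m^{-2}$.

The term $m^{-2}$ cannot be removed. Let each trajectory stay at one of $2m$ equally likely points. Let $f$ take the value $(i-1)/(2m)$ or $i/(2m)$ at the $i$-th point, independently for each $i$. A test point is unvisited with probability at least $1/2$, and the data then say nothing about its value.

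### 4.2 Sequence Models with Arbitrary Architecture

Let $\mathsf Y$ be a vocabulary of $K$ tokens, and let $x_t$ contain the prompt and all earlier tokens.

**Theorem 4.2.** *If the functions $(x,y)\mapsto f(y\mid x)$, $f\in\mathcal F$, have pseudo-dimension at most $p\ge1$, then for every $P_\star$,*
$$
\mathbb E\,d_H^2(P_\star,P_{\hat f})\lesssim\inf_{f\in\mathcal F}d_H^2(P_\star,P_f)+\frac{p\log(KmT)}m.
$$

*Proof.* For $|S|=N$, we have $L_S(f,g)\le NK\|f-g\|_{L^1}$ under the uniform law on $S\times\mathsf Y$. The $L^1$ covering number at scale $\epsilon$ is at most $e(p+1)(2e/\epsilon)^p$ [28]. Take $\epsilon=1/(2NK)$ and apply Theorem 3.3. ∎

**Comparison to existing results.** The sequence model in [1] is one linear-attention layer with bounded weights, and [7] requires a uniform cover of the log-probabilities. Theorem 4.2 allows unbounded weights and discontinuous operations such as hard attention. It controls the path law, so the weights need not be identifiable.

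Theorem 3.10 also applies to any architecture. Suppose the logits of all models in $\mathcal B$ are within $b/\sqrt T$ of those of $f_0$, where $b\le1$. Then $|\log(f/g)|\le4b/\sqrt T$, so $v_4\lesssim(b^2/T)h^2$ and we may take $r=4b$. By Cauchy–Schwarz, $\mathcal B$ is $(Cb/\rho,\rho)$-hypercontractive for every $0<\rho\le b$. The exact comparison thus holds with $\eta\asymp(b^2/\rho)^{1/4}$ whenever this quantity is small.

### 4.3 Structured Linear Systems without Stability

Let $x_{t+1}=y_t=Ax_t+w_t$ in $\mathbb R^k$, where $x_1,w_1,w_2,\dots$ are independent standard Gaussian vectors. Fix any $A_0$, and put $\Gamma=\sum_{t\le T}\mathbb E_{A_0}x_tx_t^\top$.

**Theorem 4.3.** *Let $\mathcal B\ni A_0$ be any set of matrices with $\|(A-A_0)\Gamma^{1/2}\|_F\le r\le c$. Then $\mathcal B$ is $(C,0)$-hypercontractive, and its path laws are $(Cr,0)$-localized by $\phi(A)=A\Gamma^{1/2}$.*

*Proof.* The chain rule gives $d_H^2(P_{A_0},P_A)\le\mathrm{KL}(P_{A_0}\|P_A)\le r^2/2$. The path laws are centered Gaussians, so for small $r$ their covariances are within a factor two of that of $P_{A_0}$.

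Fix $A,A'\in\mathcal B$, and let $\Delta_t=\|(A-A')x_t\|$. Under every member of $\mathcal B$, we then have $\sum_t\mathbb E\Delta_t^2\le8r^2$. Also,
$$
v_4(x_t)\lesssim\Delta_t^4+\Delta_t^8,\qquad\Delta_t^2-\Delta_t^4/16\le4h^2\le\Delta_t^2.
$$
Equivalence of Gaussian moments gives $(\mathbb Ev_4(x_t))^{1/2}\lesssim\mathbb E\Delta_t^2$ and $4\,\mathbb Eh^2=(1-O(r^2))\,\mathbb E\Delta_t^2$. This proves hypercontractivity. Proposition 3.14 then gives the localization. ∎

**Comparison to existing results.** The bounds of [2, 3] concern unconstrained least squares and hold up to constant factors. Theorems 4.3 and 3.13 transfer exact Gaussian constants under any constraint.

For example, let $A_0$ be any scalar multiple of an orthogonal matrix, possibly explosive. Then $\Gamma=\gamma I$ for some $\gamma\ge T$. Let $\mathcal B$ consist of all $s$-sparse perturbations of $A_0$ within the radius given by $r^2=3s\log(k^2/s)/m$.

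As $s/k^2\to0$, the minimax risk for an $s$-sparse vector of length $k^2$ in unit Gaussian noise is $(2+o(1))s\log(k^2/s)$. The lower bound uses only entries of size at most $\sqrt{2\log(k^2/s)}$ [29, Chapter 8]. Hence, if also $m\gg s\log(k^2/s)$,
$$
\inf_{\hat A}\sup_{A\in\mathcal B}\mathbb E\|\hat A-A\|_F^2=(2+o(1))\,\frac{s\log(k^2/s)}{m\gamma},
$$
uniformly in $T$ and in the spectral radius of $A_0$.

## 5 Conclusion

Once the number of trajectories exceeds the design complexity of a class, arbitrary dependence within trajectories is compatible with the i.i.d. rate at sample size $mT$. Under a marginal moment condition, the leading constant is preserved as well. Three questions remain open.

(a) *The last logarithm.* For parametric classes without moment conditions, Theorem 3.7 leaves a logarithmic gap. We do not know whether it is necessary for some class.

(b) *Computation.* The reduction searches over a cover. Does an efficient i.i.d. learner always yield an efficient multi-trajectory learner with the same rate?

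(c) *Exact constants in unknown environments.* Theorem 3.3 does not use the environment, but the estimators of Section 3.4 do.

## Appendix A: Additional Results for the Reduction

*Proof of Proposition 3.1.* Write $H=d_H(P_f,P_g)$, $h_t^2=h^2(f,g;x_t)$, $L=\sum_th_t^2$ and $u=\min\{1,L\}^{1/2}$. Let
$$
a_t=\prod_{s\le t}\sqrt{f(y_s\mid x_s)\,g(y_s\mid x_s)}.
$$
Under $\nu$, the conditional mean of $a_t$ given $x_t$ and the past is $a_{t-1}(1-h_t^2/2)$. Telescoping gives
$$
H^2=2(1-\mathbb E_\nu a_T)=\sum_t\mathbb E_\nu[a_{t-1}h_t^2].
$$

**Upper bound.** Let $\tau$ be the first $t$ with $\sum_{s\le t}h_s^2>1$, or $\infty$ if there is none. The event $\{\tau=t\}$ is determined before $y_t$ is drawn. By the same telescoping, the terms with $t\ge\tau$ total at most $2\sum_t\mathbb E_\nu[a_{t-1}\mathbf 1\{\tau=t\}]$.

Put $X_t=h_t^2\mathbf 1\{t<\tau\}+2\cdot\mathbf 1\{t=\tau\}$, so that $\sum_tX_t\le3u^2$. By Cauchy–Schwarz and (3.1),
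$$
H^2\le\sum_t\mathbb E_\nu[a_{t-1}X_t]\le\Big(\mathbb E_{P_f}\sum_tX_t\Big)^{1/2}\Big(\mathbb E_{P_g}\sum_tX_t\Big)^{1/2}\le3\|u\|_{P_f}\big(\|u\|_{P_f}+H\big).
$$
This forces $H\le4\|u\|_{P_f}$.

**Lower bound.** The process $a_t\exp(\frac12\sum_{s\le t}h_s^2)$ is a $\nu$-supermartingale. Hence $\mathbb E_\nu[a_T(1+L/2)]\le1$, that is, $\mathbb E_\nu[a_TL]\le H^2$. Since $p_f\le2a_T+(\sqrt{p_f}-\sqrt{p_g})^2$, we conclude that $\mathbb E_{P_f}u^2\le3H^2$. ∎

The next lemma is a version of the basic inequality for $\rho$-estimators [14].

**Lemma A.1.** *With $H_g=d_H(P_\star,P_g)$,*
$$
\log\mathbb E_{P_\star}e^{\psi_{g,g'}/32}\le\tfrac1{32}\big(2H_g^2-\tfrac1{16}H_{g'}^2\big).
$$

*Proof.* Let $p,q,p_\star$ be the densities of $P_g,P_{g'},P_\star$ with respect to a common measure. Put $s=(\sqrt p+\sqrt q)/2$ and $b=\sqrt{p_\star}-s$. Then
$$
|\psi|\le1,\qquad2\psi s=\sqrt q-\sqrt p,\qquad\|b\|_2\le\tfrac12(H_g+H_{g'}).
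$$
Expand $p_\star=s^2+2sb+b^2$. Since $\int\psi s^2=0$ and $2\int\psi sb=\frac12(H_g^2-H_{g'}^2)$,
$$
\mathbb E\psi\le\tfrac12(H_g^2-H_{g'}^2)+\tfrac14(H_g+H_{g'})^2\le\tfrac54H_g^2-\tfrac18H_{g'}^2.
$$
Also, $\mathbb E\psi^2\le(\|\psi s\|_2+\|b\|_2)^2\le2H_g^2+2H_{g'}^2$. The claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. ∎

## Appendix B: Additional Results for the Exact Constant

**Lemma B.1.** *If $J=J(P,Q)$ is finite, then*
$$
\big(\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P)\big)^2\le\tfrac43\,J\,\big(J-4d_H^2(P,Q)\big).
$$

*Proof.* Put $s=\frac12\log(p/q)$. The difference of the two divergences, $J$, and $J-4d_H^2$ are the integrals against $4\sqrt{pq}$ of, respectively,
$$
\begin{aligned}
s\cosh s-\sinh s&=\sum_{k\ge1}\frac{2k\,s^{2k+1}}{(2k+1)!},\\
s\sinh s&=\sum_{k\ge1}\frac{s^{2k}}{(2k-1)!},\\
s\sinh s-2\cosh s+2&=\sum_{k\ge1}\frac{2k\,s^{2k+2}}{(2k+2)!}.
\end{aligned}
$$
The square of the $k$-th term of the first series equals $\frac{2k+2}{2k+1}\le\frac43$ times the product of the other two $k$-th terms. Apply Cauchy–Schwarz to the sum and the integral. ∎

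*Proof of Proposition 3.14.* Fix $f,g\in\mathcal B$. For $a\in\mathcal B$, put $d_a^2=4\,\mathbb E_{P_a}L_z(f,g)$ and $\bar d_a^2=d_a^2+\rho^2$. We drop the subscript when $a=f_0$, so that $d=\|\phi(f)-\phi(g)\|$. By assumption, $\kappa r$ is below a small universal constant.

**Step 1: One-step estimates.** Fix a context, and let $\xi=\log(f/g)$, $k=\int f\xi$ and $s=\int f\xi^2$. The quantities $4h^2$, $2k$ and $s$ are the integrals against $(f+g)/2$ of, respectively,
$$
8\big(1-\operatorname{sech}\tfrac\xi2\big),\qquad2\xi+2(\xi-2)\tanh\tfrac\xi2,\qquad\xi^2\big(1+\tanh\tfrac\xi2\big).
$$
Each integrand is $\xi^2+O(|\xi|^3)$, uniformly on $\mathbb R$. Hence
$$
|4h^2-v_2|+|2k-v_2|+|s-v_2|\lesssim v_3. \tag{B.1}
$$
The one-step divergence $J$ is at most $v_2$. Therefore $h^2\le k\le v_2$ and $4h^2\le v_2$. We also have $s\le2v_2$ and $v_2^2\le v_4$.

**Step 2: Sums along the trajectory.** Let $w_a=\mathbb E_{P_a}\sum_tv_2(x_t)$. Minkowski's inequality, Cauchy–Schwarz and Definition 3.9 give
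$$
\Big\|\sum_tv_2(x_t)\Big\|_{P_a}\le\kappa\bar d_a^2,\qquad\mathbb E_{P_a}\sum_tv_3(x_t)\le\sqrt{w_a}\,\kappa\bar d_a^2. \tag{B.2}
$$
By (B.1), $w_a\le d_a^2+C\sqrt{w_a}\,\kappa\bar d_a^2$. Thus $\sqrt{w_a}\le\bar d_a+C\kappa\bar d_a^2$.

Apply (3.1) to $4L_z(f,g)$. This gives $|d_a^2-d^2|\le\kappa r(\bar d_a^2+\bar d^2)$, and so
$$
\bar d_a^2\le2\bar d^2,\qquad|d_a^2-d^2|\le3\kappa r\,\bar d^2. \tag{B.3}
$$

**Step 3: The diameter is small.** Let $\Xi=\log(p_f/p_g)$ and $J=J(P_f,P_g)$. Under $P_f$, the variable $\Xi$ is a martingale sum plus $\sum_tk(x_t)$. Hence
$$
\|\Xi\|_{P_f}\le\Big(\mathbb E_{P_f}\sum_ts(x_t)\Big)^{1/2}+2\kappa\bar d^2\lesssim\bar d+\kappa\bar d^2, \tag{B.4}
$$
and symmetrically under $P_g$. By (3.1),
$$
J=\mathbb E_{P_f}\Xi-\mathbb E_{P_g}\Xi\le d_H(P_f,P_g)\big(\|\Xi\|_{P_f}+\|\Xi\|_{P_g}\big). \tag{B.5}
$$
The chain rule and $k\ge h^2$ give $J\ge(d_f^2+d_g^2)/4$. Since $d_H(P_f,P_g)\le2r$, inequalities (B.3)–(B.5) imply
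$$
\bar d^2\le\rho^2+Cr\bar d+C\kappa r\bar d^2.
$$
As $\rho\le r$ and $\kappa r$ is small, $\bar d\lesssim r$. In particular, $d^2\le\varepsilon$.

**Step 4: Localization.** Now (B.2) gives $\mathbb E_{P_a}\sum_tv_3(x_t)\lesssim\kappa r\bar d^2$ for every $a\in\mathcal B$. By (B.1), (B.3) and (B.4),
$$
|J-d^2|\lesssim\kappa r\bar d^2,\qquad\max\{\|\Xi\|_{P_f}^2,\|\Xi\|_{P_g}^2\}\le M:=d^2+C\kappa r\bar d^2.
$$
If $M=0$, then $P_f=P_g$ and $d=0$. Otherwise, (B.5) gives
$$
4d_H^2(P_f,P_g)\ge J^2/M\ge2J-M\ge d^2-C\kappa r\bar d^2.
$$
This proves the claim for the path laws.

For a single i.i.d. pair, $4d_H^2$ equals $d^2/T$ exactly. Its divergence $J$ is at most $w_{f_0}/T\le(d^2+C\kappa r\bar d^2)/T$. ∎
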